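\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\Td}{\mathbb T^d}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\At}{\widetilde A}
\newcommand{\Lt}{\widetilde L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\LA}{\mathrm{LA}}
\newcommand{\VA}{\mathrm{VA}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Consistency Threshold for Laplace and Variational Approximations in Periodic Latent Gaussian Process Models}
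\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process models for binary and count data are usually fitted with a Laplace or a Gaussian variational approximation, and the resulting bias is expected to vanish in large samples. We show that this can fail even when the data recover the latent function uniformly. We consider a latent Mat\'ern process of known smoothness $\nu$ on a torus of dimension $d\geq5$, with Bernoulli or Poisson responses at asymptotically uniform inputs. The variance and all length scales are estimated over a compact set. Exact maximum likelihood is consistent for every $\nu$, but the Laplace and variational estimators are consistent if and only if $\nu>1$. For $\nu<1$ they drift to the boundary of the parameter set, and for $\nu>1$ we obtain their leading bias. More generally, in periodic generalized Whittle--Mat\'ern models of any dimension, both approximations recover the parameter that enters the spectrum at relative order $\kappa<d/2$ if and only if $\kappa<2\nu$. The threshold persists under numerical errors in the objective that grow like a small power of the sample size. It therefore also applies to sufficiently accurate Vecchia-inducing-points full-scale approximations.
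\end{abstract}

\section{Introduction}\label{intro}

When a Gaussian process (GP) is observed through a non-Gaussian likelihood, its marginal likelihood is an intractable integral of dimension $n$. Covariance parameters are then usually estimated by replacing the posterior with a Gaussian distribution. The Laplace approximation \citep{tierney,rue} centers this distribution at the mode, and the variational approximation \citep{opper,hensman} minimizes a Kullback--Leibler divergence. See \citet{nickisch} for a comparison.

\citet{gyger} combine the Laplace approximation with Vecchia-inducing-points full-scale (VIF) approximations and iterative solvers. This makes it practical for large data sets with many inputs. They justify the Laplace step by asymptotic correctness, and their Figure~1 shows the bias of the estimated marginal variance shrinking as $n$ grows. Theory for models with independent groups points the same way. There, the bias \citep{breslow} disappears as the groups become large \citep{hall,ogden17}. A GP sampled densely on a fixed domain looks similar, since the number of observations per effective parameter diverges.

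In this article, we determine when the estimates converge to the truth. We work with periodic automatic relevance determination (ARD) Mat\'ern kernels of known smoothness $\nu$, asymptotically uniform inputs, Bernoulli or Poisson responses, and a compact parameter set. For $d\leq3$, variance and range cannot be separated even from the latent process itself \citep{zhang}, whereas for $d\geq5$ they can \citep{anderes}. For every $d\geq 5$, we prove the following.
\begin{itemize}
\item The exact maximum likelihood estimator of the variance and the length scales is consistent for all $\nu>0$.
\item The Laplace and variational estimators are consistent if $\nu>1$. They have an explicit bias of order $n^{-(2\nu-2)/(2\nu+d)}$.
\item Both are inconsistent, for the variance and for every length scale, if $\nu\leq1$. This includes the exponential kernel.
\end{itemize}
The reason is a comparison of two small quantities. The data resolve frequencies up to $1/h$, where $h=n^{-1/(2\nu+d)}$. At these frequencies, trading variance against range changes the spectrum by a relative amount $h^2$. A Gaussian approximation acts like a distortion of the spectrum whose relative size is the posterior variance $h^{2\nu}$. The other parameters cannot absorb this distortion, so it is mistaken for a change in the range. We prove the result with a general exponent $\kappa$ in place of $2$, which also gives inconsistent examples in dimensions one to four.

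The closest earlier work is that of \citet{ogden17}, from which we take the idea of judging an approximate likelihood by the error in its gradient. Her consistency theorem assumes that information on all parameters grows at a common rate, which fails here. The gradient error that we find for the Laplace approximation corresponds to the formal second-order term of \citet{shun}. Related cumulant corrections appear in \citet{paquet}. Error bounds for high-dimensional Laplace expansions are given by \citet{ogden21} and \citet{katsevich}, under conditions on the derivative arrays. These bounds concern the value of the integral and do not decide the consistency of its maximizer. For Gaussian observations, \citet{castruccio} shows that spectral coefficients up to relative order $d/2$ are microergodic, and \citet{simas} develop likelihood theory for spectral tail parameters. In our models, a Gaussian approximation lowers the limit $d/2$ to $\min(d/2,2\nu)$. Periodic models are a customary way to exclude boundary effects in this literature \citep[e.g.,][]{stein,chen}. Our local analysis of the posterior covariance follows the equivalent-kernel idea of \citet{silverman}.

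Section~\ref{model} defines the model and the estimators, and Section~\ref{results} states the results. Section~\ref{expansions} derives them from three propositions, whose proofs are in the appendix.

\section{Gaussian approximations for latent Gaussian process models}\label{model}

\subsection{Covariance functions}
Let $\Td=\R^d/\mathbb Z^d$. Fix $\nu>0$ and $\kappa\in(0,2]$, and put $r=\nu+d/2$. For $\theta=(\lambda,a)\in(0,\infty)^{1+d}$, write $|\xi|_a^2=\sum_ja_j\xi_j^2$ and
\begin{equation}\label{cov}
c_\theta(s,s')=\sum_{\xi\in2\pi\mathbb Z^d}\frac{e^{\mathrm i\xi\cdot(s-s')}}{P_\theta(\xi)},\qquad P_\theta(\xi)=\big(\lambda+|\xi|_a^\kappa\big)^{2r/\kappa}.
\end{equation}
This is the periodization of the generalized Whittle--Mat\'ern kernel \citep{lim} with marginal variance and length scales
\begin{equation}\label{natural}
\sigma_1^2=C_{d,\nu,\kappa}\,\lambda^{-2\nu/\kappa}\prod_ja_j^{-1/2},\qquad \ell_j=a_j^{1/2}\lambda^{-1/\kappa}.
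\end{equation}
The case $\kappa=2$ is the ARD Mat\'ern kernel. The vector $a$ determines the leading term of the spectrum at high frequencies, and $\lambda$ enters at relative order $|\xi|^{-\kappa}$.

\subsection{Exact, Laplace, and variational objective functions}
Let $b$ be a zero-mean GP with covariance $c_{\theta^0}$ and continuous paths. We also write $b$ for its vector of values at the inputs $s_1,\dots,s_n$, and we put $\Sigma=\Sigma_\theta=[c_\theta(s_i,s_j)]_{ij}$. Given $b$, the responses are independent with
\[
\log p(y\mid b)=\sum_i\big(y_ib_i-A(b_i)\big)+\text{a function of }y.
\]
The log-marginal likelihood and its two approximations are
\begin{align*}
L(\theta)&=\log\int p(y\mid x)\,\mathcal N(x;0,\Sigma)\,dx,\\
L^{\LA}(\theta)&=\log p(y\mid\hat b)-\tfrac12\hat b\T\Sigma^{-1}\hat b-\tfrac12\log\det(\Sigma\widehat W+I),\\
L^{\VA}(\theta)&=\max_{q\text{ Gaussian}}\big\{\mathbb E_q\log p(y\mid x)-\mathrm{KL}\big(q\,\|\,\mathcal N(0,\Sigma)\big)\big\}.
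\end{align*}
Here $\hat b$ is the posterior mode and $\widehat W=\diag(A''(\hat b_i))$. The mean and covariance of $q$ are unrestricted. The symbol $\bullet$ stands for either $\LA$ or $\VA$.

\section{Convergence analysis}\label{results}

We use the scales
\[
h=n^{-1/(2\nu+d)},\qquad p=h^{-d},\qquad v=p/n=h^{2\nu}.
\]
They are the orders of the spatial resolution, the effective number of parameters, and the posterior variance. The $\lceil1/h\rceil^d$ cubes of the regular partition of $\Td$ are called \emph{cells}.

\begin{assumption}\label{a1}
The inputs are distinct and nonrandom. For each fixed integer $k$, divide every cell into $k^d$ equal cubes. Then each cube contains $(1+o(1))\,n$ times its volume many inputs, uniformly over the cubes.
\end{assumption}
\begin{assumption}\label{a2}
We have $\kappa<d/2$. The parameter set $\Theta\subset(0,\infty)^{1+d}$ is compact, and $\theta^0=(\lambda^0,a^0)$ lies in its interior.
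\end{assumption}
\begin{assumption}\label{a3}
The likelihood is Bernoulli with logit link, $A(t)=\log(1+e^t)$, or Poisson with log link, $A(t)=e^t$.
\end{assumption}
Assumption~\ref{a1} holds for regular grids. By Chernoff's bound, it also holds for almost every sequence of independent uniform inputs. For Mat\'ern kernels, $\kappa<d/2$ means $d\geq5$.

We now define the bias. For $\omega\in\R^d$ and $j=1,\dots,d$, let
\[
\varphi_0(\omega)=\frac{2r}{\kappa|\omega|_a^{\kappa}},\qquad\varphi_j(\omega)=\frac{r\omega_j^2}{|\omega|_a^2}.
\]
For $w>0$ and $k=0,\dots,d$, let $g_w$ and $g_{w,k}$ be the inverse Fourier transforms, with respect to $d\omega/(2\pi)^d$, of
\[
\hat g_w=\big(w+|\omega|_a^{2r}\big)^{-1},\qquad\hat g_{w,k}=-\varphi_k\,|\omega|_a^{2r}\,\hat g_w^2 .
\]
Below, the derivatives of $A$ are evaluated at $b(s)$, and $w=A''(b(s))$:
\begin{align}
\cI_{kl}&=\frac12\int_{\Td}\int_{\R^d}\varphi_k\varphi_l\,w^2\hat g_w^2\,\frac{d\omega}{(2\pi)^d}\,ds,\label{info}\\
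\beta^{\VA}_k&=\frac14\int_{\Td}(A''')^2\int_{\R^d}g_{w,k}(z)\,g_w(z)^2\,dz\,ds,\notag\\
\beta^{\LA}_k&=\beta^{\VA}_k+\frac14\int_{\Td}\Big(\frac{(A''')^2}{A''}-A''''\Big)g_w(0)\,g_{w,k}(0)\,ds.\notag
\end{align}
These quantities depend on the path $b$ and, continuously, on $a$. We take $a=a^0$ unless an argument is shown. Finally, set
\[
\Delta^\bullet=-\big(\cI^{-1}\beta^\bullet\big)_0 .
\]

\begin{theorem}\label{exact}
\textbf{Consistency of exact maximum likelihood}

Under Assumptions~\ref{a1}--\ref{a3}, every maximizer of $L$ over $\Theta$ satisfies
\[
\hat a-a^0=O_P(h^{d/2}),\qquad\hat\lambda-\lambda^0=O_P(h^{d/2-\kappa}).
\]
\end{theorem}

\begin{theorem}\label{main}
\textbf{Consistency threshold for Laplace and variational approximations}

Under Assumptions~\ref{a1}--\ref{a3}, $\Delta^\bullet\neq0$ almost surely. Let $\hat\theta=(\hat\lambda,\hat a)\in\Theta$ satisfy
\begin{equation}\label{near}
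L^\bullet(\hat\theta)\geq\max_\Theta L^\bullet-o_P(ph^{2\kappa}).
\end{equation}
Then $\hat a\to a^0$ and the following statements hold, with all limits in probability.
\begin{enumerate}
\item[(i)] If $2\nu>\kappa$, then $\hat\lambda\to\lambda^0$. If $\hat\theta$ is an exact maximizer of $L^\bullet$, then
\[
\hat\lambda-\lambda^0=h^{2\nu-\kappa}\big(\Delta^\bullet+o_P(1)\big)+O_P(h^{d/2-\kappa}).
\]
\item[(ii)] If $2\nu=\kappa$, then $\min\{|\hat\lambda-\lambda^0-\Delta^\bullet|,\ \dist(\hat\theta,\partial\Theta)\}\to0$.
\item[(iii)] If $2\nu<\kappa$, then $\dist(\hat\theta,\partial\Theta)\to0$.
\end{enumerate}
In cases (ii) and (iii), $\lim_{\epsilon\downarrow0}\limsup_n\mathbb P(|\hat\lambda-\lambda^0|<\epsilon)=0$.
\end{theorem}

Both theorems are proved in Section~\ref{expansions}. Taking $\kappa=2$ and using \eqref{natural} gives the result announced in the introduction.

\begin{corollary}\label{matern}
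\textbf{Mat\'ern kernels}

Let $\kappa=2$, $d\geq5$, and let Assumptions~\ref{a1}--\ref{a3} hold. The exact maximum likelihood estimator of $(\sigma_1^2,\ell_1,\dots,\ell_d)$ is consistent for every $\nu$. Each coordinate of the Laplace estimator, and of the variational estimator, is consistent if and only if $\nu>1$.
\end{corollary}

The loss can be large even above the threshold. For a $3/2$-Mat\'ern kernel with ten inputs, the error in $\hat\lambda$ has exact order $n^{-1/13}$ for both approximations, while it is $O_P(n^{-3/13})$ for the exact likelihood.

The tolerance $ph^{2\kappa}=n^{(d-2\kappa)/(2\nu+d)}$ in \eqref{near} diverges. Any objective that is uniformly within $o_P(ph^{2\kappa})$ of $L^\bullet$ therefore has the same threshold. This covers a VIF-Laplace objective whenever its covariance approximation and stochastic log-determinant are that accurate. In particular, the inconsistency remains when the Vecchia neighbors include all previous points, so that the covariance is exact.

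\section{Expansions of the objective functions}\label{expansions}

From now on, Assumptions~\ref{a1}--\ref{a3} are in force, and $\theta$ ranges over a compact box $\overline\Theta\subset(0,\infty)^{1+d}$ containing $\Theta$. Parameter derivatives $\partial_k$, $k=0,\dots,d$, are taken with respect to
\[
\vartheta=(h^\kappa\lambda,a_1,\dots,a_d).
\]
It suffices to work on the event $\mathcal E_K=\{\sup_s|b(s)|\leq K-2\}$ for an arbitrary fixed $K$, and statements in probability are understood on this event. Choose a smooth $\At$ that equals $A$ on $[-K,K]$, has second derivative bounded above and away from zero, and has bounded derivatives of orders three to five. Let $\Lt$ be defined like $L$, with $\At$ in place of $A$.

\begin{proposition}\label{pexact}
\textbf{Behavior of the marginal likelihood}
\begin{enumerate}
\item[(a)] For every $\epsilon_n\to0$, $\sup_{|a-a^0|\leq\epsilon_n}\|p^{-1}\nabla^2\Lt(\theta)+\cI\|=o_P(1)$.
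\item[(b)] If $\Lt(\hat\theta)\geq\Lt(\theta^0)-o_P(p)$, then $\hat a\to a^0$ in probability.
\item[(c)] If $L(\hat\theta)\geq L(\theta^0)$, then $\Lt(\hat\theta)\geq\Lt(\theta^0)-o_P(1)$.
\item[(d)] $\nabla\Lt(\theta^0)=O_P(\sqrt p)$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pgrad}
\textbf{Gradient error of the Gaussian approximations}

Uniformly in $\theta\in\overline\Theta$, $\ \nabla\Lt(\theta)-\nabla L^\bullet(\theta)=pv\big(\beta^\bullet(a)+o_P(1)\big)$.
\end{proposition}

\begin{proposition}\label{pnonzero}
\textbf{The bias does not vanish}

The matrix $\cI$ is positive definite, and $\Delta^\bullet\neq0$ almost surely. For the Bernoulli likelihood, $\Delta^{\LA}<0$ whenever $\sup_s|b(s)|$ is sufficiently small.
\end{proposition}

The proofs are in Appendices~\ref{appexact}, \ref{appgrad}, and \ref{appnonzero}. By \eqref{natural}, a negative shift in $\lambda$ raises the variance. The leading bias can thus have the opposite sign to the downward bias familiar from small samples.

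\begin{proof}[Proof of Theorem~\ref{exact}]
Put $x=\hat\vartheta-\vartheta^0$. Parts (c) and (b) of Proposition~\ref{pexact} give $\hat a\to a^0$. Taylor's formula and parts (a) and (d) then give
\[
-o_P(1)\leq O_P(\sqrt p)\,|x|-\tfrac p2\,x\T(\cI+o_P(1))x .
\]
Hence $x=O_P(p^{-1/2})$. Finally, $\hat\lambda-\lambda^0=h^{-\kappa}x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{pgrad}, $\Lt-L^\bullet$ varies by $O_P(pv)=o_P(p)$ over $\overline\Theta$. So $\hat a\to a^0$ by Proposition~\ref{pexact}(b). With $x=\vartheta-\vartheta^0$, we have, uniformly for $|a-a^0|\leq\epsilon_n\to0$,
\begin{equation}\label{score}
p^{-1}\nabla L^\bullet(\theta)=-\cI x-v\beta^\bullet+o_P(|x|+v)+O_P(p^{-1/2}).
\end{equation}
Integrating from $\vartheta^0$ to $\hat\vartheta$ and using \eqref{near} shows that
\[
\hat\vartheta-\vartheta^0=O_P(v+p^{-1/2})+o_P(h^\kappa).
\]
Note that $p^{-1/2}=o(h^\kappa)$. If $2\nu>\kappa$, then also $v=o(h^\kappa)$, and so $\hat\lambda\to\lambda^0$. An exact maximizer is then interior with probability tending to one. Setting \eqref{score} to zero proves (i).

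If $2\nu\leq\kappa$, then $h^\kappa\leq v$ and $\hat\vartheta-\vartheta^0=O_P(v)$. Let $e$ be column $0$ of $\cI^{-1}$, so that $e_0>0$. Along the line $\vartheta(t)=\hat\vartheta+th^\kappa e$ we have $\lambda(t)=\hat\lambda+te_0$, while $a$ moves by $o_P(1)$. On the event $\dist(\hat\theta,\partial\Theta)\geq\epsilon$, the line therefore stays in $\Theta$ for $|t|\leq\epsilon/(2e_0)$ and large $n$. On this interval, \eqref{score} gives
\[
\frac1{ph^{2\kappa}}\frac{d}{dt}L^\bullet(\theta(t))=h^{2\nu-\kappa}\big(\Delta^\bullet+o_P(1)\big)-(\hat\lambda-\lambda^0)-te_0 .
\]
By \eqref{near}, the integral of the right-hand side from $0$ to any such $t$ is at most $o_P(1)$. If $2\nu=\kappa$, this forces $\hat\lambda-\lambda^0-\Delta^\bullet\to0$ on the event. If $2\nu<\kappa$, the right-hand side diverges because $\Delta^\bullet\neq0$, so the probability of the event tends to zero. This proves (ii) and (iii). The last claim follows since $\theta^0$ is interior, $\hat a\to a^0$, and $\Delta^\bullet\neq0$.
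\end{proof}

\section{Conclusion}
An accurate approximation of the latent function does not guarantee accurate covariance parameters. For periodic Mat\'ern models with at least five inputs, under Assumptions~\ref{a1}--\ref{a3}, the large-sample justification of Laplace and variational estimation holds exactly when $\nu>1$. For rougher kernels, neither more data nor an exact covariance matrix removes the error, although the exact likelihood succeeds.

We have not treated the borderline case $\kappa=d/2$, which is $d=4$ for Mat\'ern kernels, nor unknown smoothness or expectation propagation. Domains with a boundary also remain open, and there we expect an additional boundary term in the bias.

\appendix
\section*{Appendix}
Estimates hold for large $n$, uniformly in $\theta$. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on $d,\nu,\kappa,\overline\Theta,K$, on the order of a moment, and on upper and lower bounds for the weights. We write $\|\cdot\|$ for Euclidean and operator norms. For a vector or diagonal matrix $x$ and a continuous function $f$, the notation $x\to f$ means $\max_i|x_i-f(s_i)|\to0$.

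\section{Local analysis of the Gaussian posterior covariance}\label{appdet}

Regard $P=P_\theta$ as a Fourier multiplier, and let $Rf=(f(s_i))_i$, so that $\Sigma=RP^{-1}R^*$. Put
\[
\|f\|_H^2=\langle f,Pf\rangle,\qquad\|f\|_E^2=\|f\|_H^2+n\|f\|_{L^2}^2,
\]
and let $E^*$ denote the dual norm. The norm $\|\cdot\|_H$ is equivalent to that of the Sobolev space $H^r(\Td)$. We have $P(\xi)=n\pi(h\xi)$ with $\pi(\omega)=(\vartheta_0+|\omega|_a^\kappa)^{2r/\kappa}$. Define $\Omega(\xi)=1+(h^\kappa+|h\xi|^\kappa)^{-1}$. Since $2r/\kappa>2$,
\begin{equation}\label{mult}
|\partial_kP|\lesssim\Omega P,\qquad|\partial_k\partial_lP|\lesssim\Omega^2P\lesssim P+n .
\end{equation}

\begin{lemma}\label{sampling}
\textbf{Sampling inequalities}

We have $\|f\|_\infty^2\lesssim v\|f\|_E^2$ and $\|Rf\|\lesssim\|f\|_E$. If $W\to w$, then
\[
\Big|\sum_iW_if(s_i)f'(s_i)-n\int wff'\Big|\leq o(1)\,\|f\|_E\|f'\|_E\qquad\text{for all }f,f'\in H^r(\Td).
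\]
\end{lemma}
\begin{proof}
Fix $0<\tau<\min(\nu,1)$. For a cell $Z$, put $M_Z(f)=\sup_Z|f|+h^\tau[f]_{C^\tau(Z)}$. The rescaled Sobolev embedding gives $M_Z(f)^2\lesssim h^{-d}(\int_Z|f|^2+h^{2r}|f|_{H^r(Z)}^2)$. The squared Sobolev--Slobodeckij seminorms sum to $O(\|f\|_H^2)$, so $\sum_ZM_Z(f)^2\lesssim v\|f\|_E^2$. Each cell holds $O(1/v)$ inputs, and the first two claims follow. Dividing $Z$ into $k^d$ cubes bounds the quadrature error on $Z$ by $C(k^{-\tau}+o(1))v^{-1}M_Z(f)M_Z(f')$. Sum over $Z$ and let $k\to\infty$.
\end{proof}

For diagonal weights $W\to w>0$, define
\[
\cG=(P+R^*WR)^{-1},\qquad G=G_W=(\Sigma^{-1}+W)^{-1},\qquad Q=(\Sigma+W^{-1})^{-1}.
\]
Then $\cG R^*=P^{-1}R^*\Sigma^{-1}G=P^{-1}R^*QW^{-1}$ and $G=R\cG R^*$. By Lemma~\ref{sampling}, $\langle f,\cG^{-1}f\rangle\asymp\|f\|_E^2$, so $\cG$ is bounded from $E^*$ to $E$. Write $G_k=\partial_kG$ and $G_{kl}=\partial_k\partial_lG$ at fixed $W$, and let
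\[
N(x)=\|\Omega P^{1/2}\cG R^*x\|_{L^2}.
\]
From $\partial_k\cG=-\cG(\partial_kP)\cG$, \eqref{mult}, and Lemma~\ref{sampling}, we obtain
\begin{equation}\label{basic}
\begin{gathered}
\|G_kx\|^2\lesssim\|\cG R^*x\|_H^2=(Gx)\T\Sigma^{-1}Gx\leq N(x)^2\lesssim x\T Gx\lesssim\|x\|^2,\\
G_{ii}\lesssim v,\qquad|x\T G_kx'|+|x\T G_{kl}x'|\lesssim N(x)N(x').
\end{gathered}
\end{equation}
In particular, $G$, $G_k$, and $G_{kl}$ have operator norms $O(1)$, entries $O(v)$, and rows of squared length $O(v)$.

\begin{lemma}\label{green}
\textbf{Equivalent kernels}

Let $W\to w>0$ and $x\to f$.
\begin{enumerate}
\item[(a)] $\|Gx'\|_\infty\lesssim\|x'\|_\infty$ for all $x'\in\R^n$.
\item[(b)] Uniformly in $i$, with $w_0=w(s_i)$, we have $G_{ii}=vg_{w_0}(0)+o(v)$, $(G_k)_{ii}=vg_{w_0,k}(0)+o(v)$, and
\[
\sum_jx_j(G_k)_{ij}G_{ij}^2=v^2f(s_i)\int g_{w_0,k}\,g_{w_0}^2+o(v^2).
\]
\item[(c)] $\|Gx-R(f/w)\|+\|G_kx\|=o(\sqrt n)$.
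\end{enumerate}
\end{lemma}
\begin{proof}
For a constant $w_0$ in the range of $w$, let $g$ and $g_k$ have Fourier transforms $(\pi+w_0)^{-1}$ and $\partial_k(\pi+w_0)^{-1}$. Both transforms are $O((1+|\omega|)^{-2r})$. Their derivatives of order $j\geq1$ are $O(|\omega|^{\kappa-j})$ for $|\omega|\leq1$ and $O(|\omega|^{-2r-j})$ for $|\omega|\geq1$. Subtract a smooth bump carrying the value at zero, decompose dyadically, and integrate by parts. This gives
\begin{equation}\label{envelope}
|g(z)|+|g_k(z)|\lesssim(1+|z|)^{-d-\kappa}.
\end{equation}
By dominated convergence, these kernels are equicontinuous and converge uniformly to $g_{w_0}$ and $g_{w_0,k}$ as $\vartheta_0\to0$. By Poisson summation, the Green's function of $P+nw_0$ is $\Gamma(s)=v\sum_{j\in\mathbb Z^d}g((s+j)/h)$. Define $\Gamma_k=\partial_k\Gamma$, which has the same form with $g_k$.

(a) Let $\|x'\|_\infty\leq1$ and $u=\cG R^*x'$. Then
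\begin{equation}\label{rep}
u(s)=\sum_i\Gamma(s-s_i)x'_i+\Big[nw_0\int\Gamma(s-s')u(s')\,ds'-\sum_i\Gamma(s-s_i)W_iu(s_i)\Big].
\end{equation}
By \eqref{envelope}, $\sum_i|\Gamma(s-s_i)|+n\int|\Gamma|\lesssim1$. If $\Gamma$ is replaced by its oscillation over distances $\eta h$, the same expression tends to zero with $\eta$, uniformly in $n$. So the oscillation of $u$ over such distances is $o_\eta(1)(1+\|u\|_\infty)$. Now let $s$ maximize $|u|$ and take $w_0=w(s)$. Compare the sum and the integral on the small cubes of Assumption~\ref{a1}, using \eqref{envelope} for the tails. This shows that the bracket in \eqref{rep} is $o(1)(1+\|u\|_\infty)$. Hence $\|u\|_\infty\lesssim1$.

(b) Center $\Gamma$ and $\Gamma_k$ at $s_i$. Both have $E$-norm $O(\sqrt v)$, and $n\int(w-w_0)^2(\Gamma^2+\Gamma_k^2)=o(v)$ by \eqref{envelope}. By Lemma~\ref{sampling}, the operator $J=nw_0-R^*WR$ maps both to elements of $E^*$-norm $o(\sqrt v)$. For $u=\cG\delta_{s_i}$ we have
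\[
u-\Gamma=\cG J\Gamma,\qquad\partial_ku-\Gamma_k=\cG\big(J\Gamma_k-(\partial_kP)(u-\Gamma)\big).
\]
Both differences therefore have $E$-norm $o(\sqrt v)$ and supremum norm $o(v)$. The $i$-th columns of $G$ and $G_k$ are $Ru$ and $R\partial_ku$, which gives the diagonal limits. Replacing these columns by $R\Gamma$ and $R\Gamma_k$ changes the cubic sum by $o(v^2)$. What remains is a Riemann sum.

(c) Choose a smooth $\psi$ with $\|f-w\psi\|_\infty\leq\eta$. Then $\cG R^*x-\psi=\cG(R^*(x-WR\psi)-P\psi)$ has $E$-norm at most $C\eta\sqrt n+o(\sqrt n)$, and $\|\psi\|_H=o(\sqrt n)$. Apply \eqref{basic} and let $\eta\to0$.
\end{proof}

Next, let $w>0$ be smooth and $W=\diag(w(s_i))$. Define
\[
\cH=P^{-1/2}R^*QRP^{-1/2}=I-P^{1/2}\cG P^{1/2},\qquad\cK_n(\theta)=\mathrm{KL}\big(\mathcal N(0,Q_{\theta^0}^{-1})\,\|\,\mathcal N(0,Q_\theta^{-1})\big).
\]
Write $\cI(w)$ for \eqref{info} computed with this function $w$.

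\begin{lemma}\label{contrast}
\textbf{Information in the Gaussian working model}
\begin{enumerate}
\item[(a)] $\Tr(\Omega\cH\Omega)\lesssim p$ and $\|\Omega\cH\Omega\|\lesssim h^{-2\kappa}$.
\item[(b)] Along any sequence $\theta_n$ with $a_n\to a^0$, we have $p^{-1}\nabla^2\cK_n(\theta_n)\to\cI(w)$.
\item[(c)] For $\epsilon>0$, $\liminf_n\inf_{|a-a^0|\geq\epsilon}\cK_n(\theta)/p\geq c_\epsilon>0$. The constant depends on $w$ only through its upper and lower bounds.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_\xi(s)=e^{\mathrm i\xi\cdot s}$. Since $0\preceq\cH\preceq I$ and $Q\preceq W$, we have $\langle e_\xi,\cH e_\xi\rangle\lesssim\min(1,n/P(\xi))$. As $2\kappa<d<2r$, summation gives the trace bound in (a). It also shows that frequencies with $|h\xi|\notin[\eta,1/\eta]$ contribute at most $(o_\eta(1)+o(1))p$ to this trace. The norm bound follows from $\Omega\lesssim h^{-\kappa}$.

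For a real even multiplier $\phi$, write $\Sigma[\phi]=R\phi P^{-1}R^*$. Suppose that $a_n\to a$, that $|\phi_n|\lesssim\Omega$, and that $\phi_n(\xi)-\phi(h\xi)\to0$ uniformly for $h\xi$ in each annulus, where $\phi$ is continuous away from zero. Suppose the same for $\phi_n'$. We claim that
\begin{equation}\label{szego}
p^{-1}\Tr\big(Q\Sigma[\phi_n]Q\Sigma[\phi_n']\big)=p^{-1}\Tr(\phi_n\cH\phi_n'\cH)\to\iint\phi\phi'\,w^2\hat g_w^2\,\frac{d\omega}{(2\pi)^d}\,ds .
\end{equation}
The trace is a semi-inner product in the two multipliers, and $\Tr(\phi\cH\phi\cH)\leq\Tr(\phi\cH\phi)$. By the tail bound above, we may therefore assume that the multipliers are continuous functions of $h\xi$ supported in an annulus.

For $h\xi$ in this annulus, let $f=P(\xi)^{1/2}e_\xi/(P(\xi)+nw)$. This is $n^{-1/2}e_\xi$ times a function with uniformly bounded derivatives of each order. Its Fourier coefficients thus decay rapidly away from $\xi$. Consequently $\|f\|_E\lesssim1$ and $\|Pf-P(\xi)f\|_{L^2}=o(\sqrt n)$. With Lemma~\ref{sampling}, this gives $\cG^{-1}f=P^{1/2}e_\xi+o(1)$ in $E^*$. Hence $\cH e_\xi=w\,\hat g_w(h\xi)\,e_\xi+o(1)$ in $L^2$, uniformly. On this function, $\phi'$ acts as the scalar $\phi'(h\xi)$ up to $o(1)$. The trace equals $\sum_\xi\phi(h\xi)\langle\cH e_\xi,\phi'\cH e_\xi\rangle$, and \eqref{szego} follows by Riemann summation.

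Now $\Sigma_\theta-\Sigma_{\theta^0}=\Sigma[\psi]$ with $\psi=1-P_\theta/P_{\theta^0}$. The eigenvalues of $Q_\theta Q_{\theta^0}^{-1}$ are bounded above and away from zero, so $\cK_n\gtrsim\Tr(Q\Sigma[\psi]Q\Sigma[\psi])$. The limit of $\psi$ is $1-(|\omega|_a/|\omega|_{a^0})^{2r}$, which is not identically zero if $a\neq a^0$. Thus \eqref{szego} and compactness give (c).

For (b), let $D_k=\partial_k\Sigma=\Sigma[-\partial_k\log P]$. Then
\[
2\,\partial_k\partial_l\cK_n=\Tr(QD_kQD_l)+\Tr\big(\partial_l(QD_kQ)\,\Sigma[\psi]\big).
\]
The limit of $\partial_k\log P$ is $\varphi_k$, so the first term is $2p\,\cI_{kl}(w)+o(p)$. The second term equals $\Tr(Y\psi)$. Here $Y$ is a sum of operators $\cH\phi\cH$ with $|\phi|\lesssim\Omega^2$ and $\cH\phi\cH\phi'\cH$ with $|\phi|,|\phi'|\lesssim\Omega$. By (a), $Y$ has trace norm $O(p)$ and operator norm $O(h^{-2\kappa})=o(p)$. Also, $|\psi|\lesssim|a_n-a^0|+(1+|\xi|)^{-\kappa}$. For each $\eta$, $\psi$ is therefore a bounded operator of fixed finite rank plus one of norm at most $\eta+o(1)$. Hence $\Tr(Y\psi)=o(p)$.
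\end{proof}

\section{The exact marginal likelihood}\label{appexact}

Let $w>0$ be smooth and nonrandom, and let $W=\diag(w(s_i))$. Put
\[
\varepsilon=y-A'(b),\quad W_b=\diag(A''(b_i)),\quad X=Wb+\varepsilon,\quad V=W\Sigma_{\theta^0}W+W_b,\quad V_0=WQ_{\theta^0}^{-1}W.
\]

\begin{lemma}\label{forms}
\textbf{Concentration of linear and quadratic forms}

The following bounds hold uniformly in $\theta$:
\begin{gather*}
X\T G_{kl}X=\Tr(G_{kl}V)+o_P(p),\qquad\|GX-b\|_\infty=o_P(1),\\
N(X)^2+\|GX-b\|^2\leq Cp+o_P(p).
\end{gather*}
At $\theta=\theta^0$, we also have $X\T G_kX-\Tr(G_kV)=O_P(\sqrt p)$.
\end{lemma}
\begin{proof}
We use the inequalities of \citet{whittle} for independent centered variables with bounded moments. The $L^q$ norm of a linear form is at most a constant times the Euclidean norm of its coefficients. For a centered quadratic form, the same holds with the Frobenius norm. Apply these to the standard normal variables generating $b$, and to $\varepsilon$ given $b$. The conditional moments of $\varepsilon_i$ are at most $Ce^{C\sup|b|}$, which is integrable. For symmetric $B$, this gives
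\begin{equation}\label{quad}
\|X\T BX-\Tr(BV)\|_{L^q}\lesssim\|V_0^{1/2}BV_0^{1/2}\|_F .
\end{equation}
We have $N(x)=\|Tx\|_{L^2}$ with $T=\Omega P^{-1/2}R^*QW^{-1}$, and $TV_0T^*\preceq C\,\Omega\cH\Omega$. Take $B=G_{kl}$ or $B=T^*T$. By \eqref{basic} and Lemma~\ref{contrast}(a), the right-hand side of \eqref{quad} is $O(\sqrt p\,h^{-\kappa})=O(p\,h^{d/2-\kappa})$. Moreover, $\Tr(T^*TV)\lesssim p$ on $\mathcal E_K$.

Next, $GX-b=G\varepsilon-G\Sigma_\theta^{-1}b$. Both $G^2$ and the covariance of the second term are bounded by $CG$. Each coordinate thus has $L^q$ norm $O(\sqrt v)$. The squared length of each term has mean $O(p)$, conditionally on $b\in\mathcal E_K$ for the first, and fluctuations $O(\sqrt p)$ in $L^q$.

All these fluctuations are smaller than required by a power of $n$, and $q$ is arbitrary. The $\theta$-derivatives of the matrices are bounded by a power of $n$. A union bound over a polynomially fine grid therefore gives uniformity.

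Finally, $G_k=W^{-1}QD_kQW^{-1}$. For $B=G_k$ at $\theta^0$, the square of the right-hand side of \eqref{quad} is $\Tr(QD_kQD_k)\lesssim p$.
\end{proof}

Let $\Et$ denote expectation under the modified posterior, whose density is proportional to
\[
\exp\Big(y\T x-\sum_i\At(x_i)-\tfrac12x\T\Sigma_\theta^{-1}x\Big).
\]
Put $\mu=\Et x$ and $\delta=x-\mu$. We use two standard facts \citep{brascamp,bakry}. If the negative log-density has Hessian at least $S^{-1}$, then $\operatorname{Var}f\leq\mathbb E[\nabla f\T S\nabla f]$, and coordinate $i$ is sub-Gaussian with variance proxy $S_{ii}$. Here we can take $S=G_{cI}$ with $c=\inf\At''$. By \eqref{basic},
\begin{equation}\label{poincare}
\widetilde{\operatorname{Var}}f\lesssim\Et\|\nabla f\|^2,\qquad\Et|\delta_i|^q\lesssim v^{q/2},\qquad\Et\|\delta\|_\infty^q\lesssim(v\log n)^{q/2}.
\end{equation}
Integration by parts gives
\begin{equation}\label{mean}
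\Sigma^{-1}\mu+\At'(\mu)=y-\bar q,\qquad\bar q=\Et\At'(x)-\At'(\mu),\qquad\|\bar q\|_\infty\lesssim v .
\end{equation}

\begin{lemma}\label{posterior}
\textbf{Uniform control of the posterior mean}

Uniformly in $\theta$, $\|\mu-b\|_\infty=o_P(1)$ and $\|\mu-b\|^2+\mu\T\Sigma^{-1}\mu\leq Cp+o_P(p)$.
\end{lemma}
\begin{proof}
Take $w=1$ and $e=G_IX-b$. For fixed $\bar q$, equation \eqref{mean} has a unique solution, by strict convexity. In terms of $u=\mu-b$, it reads
\[
u=e+G_{W_b}\big((I-W_b)e-\bar q-[\At'(b+u)-A'(b)-W_bu]\big).
\]
The entries of the square bracket are $O(u_i^2)$. Apply Lemma~\ref{green}(a) to the continuous function $A''(b(\cdot))$. It shows that the right-hand side maps a supremum-norm ball of radius $C(\|e\|_\infty+v)=o_P(1)$ into itself. By Brouwer's theorem, the solution lies in this ball. The same equation then gives $\|u\|\lesssim\|e\|+v\sqrt n$.

Finally, $\mu=G_IX'$ with $X'=\mu+y-\Et\At'(x)$, and $\|X'-X\|\lesssim\|u\|+\sqrt p$. By \eqref{basic}, $\mu\T\Sigma^{-1}\mu\lesssim N(X)^2+\|X'-X\|^2$. Lemma~\ref{forms} completes the proof.
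\end{proof}

\begin{proof}[Proof of Proposition~\ref{pexact}]
Fix $\eta\in(0,1)$. Countably many events $\{\sup_s|A''(b(s))-w(s)|\leq\eta\}$ cover $\mathcal E_K$, where the functions $w$ are smooth, nonrandom, and have positive bounds depending only on $K$. Finitely many of them cover it up to arbitrarily small probability. We work on one such event. The following bounds hold with probability tending to one, with constants independent of $w$ and $\eta$.

\emph{Derivative formulas.} Let $F(x)=y\T x-\sum_i\At(x_i)+\frac12x\T Wx$. Up to a function of $y$,
\[
\Lt=\log\mathbb E_{\mathcal N(0,G)}e^{F}-\tfrac12\log\det(I+\Sigma W).
\]
Put $U_k=\frac12(\nabla F\T G_k\nabla F+\Tr(G_k\nabla^2F))$, and define $U_{kl}$ in the same way with $G_{kl}$. The Gaussian heat identity \citep{price} states that $\partial_k\mathbb E_{\mathcal N(0,G)}f=\frac12\mathbb E_{\mathcal N(0,G)}\Tr(G_k\nabla^2f)$. Applying it once and then twice gives
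\begin{align}
\partial_k\Lt&=\Et U_k-\tfrac12\Tr(QD_k),\label{first}\\
\partial_k\partial_l\Lt&=\Et U_{kl}-\tfrac12\partial_k\partial_l\log\det(I+\Sigma W)\notag\\
&\quad+\widetilde{\operatorname{Cov}}(U_k,U_l)+\Et\big[\nabla U_k\T G_l\nabla F+\tfrac12\Tr(G_l\nabla^2U_k)\big].\label{second}
\end{align}

\emph{Parts (a) and (b).} We have $\nabla F(b)=X$ and $\|\nabla^2F(x)\|\leq\eta+C\|x-b\|_\infty$. By \eqref{basic}, \eqref{poincare}, and Lemmas~\ref{forms} and~\ref{posterior}, the following bounds hold in every $L^q$ of the modified posterior:
\[
\|\nabla^2F\|\lesssim\eta,\qquad\|\nabla F-X\|\lesssim\eta\sqrt p,\qquad\|G_k\nabla F\|\lesssim N(\nabla F)\lesssim\sqrt p .
\]
Furthermore,
\begin{align*}
\nabla U_k&=\nabla^2F\,G_k\nabla F-\tfrac12\big(\At'''(x_i)(G_k)_{ii}\big)_i,\\
\nabla^2U_k&=\nabla^2F\,G_k\nabla^2F-\diag\big(\At'''(x_i)(G_k\nabla F)_i+\tfrac12\At''''(x_i)(G_k)_{ii}\big).
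\end{align*}
Hence $\|\nabla U_k\|\lesssim\eta\sqrt p+\sqrt{pv}$ and $|\Tr(G_l\nabla^2U_k)|\lesssim\eta^2p+p\sqrt v$. By \eqref{poincare}, $\widetilde{\operatorname{Var}}U_k\lesssim\eta^2p$, and the last line of \eqref{second} is $O(\eta p)$. Also,
\[
\Et U_{kl}=\tfrac12X\T G_{kl}X+O(\eta p)=\tfrac12\Tr(G_{kl}V_0)+O(\eta p).
\]
Since $WGW=W-Q$, the function $\frac12\Tr(GV_0)-\frac12\log\det(I+\Sigma W)$ equals $-\cK_n$ up to a constant. We conclude that, uniformly in $\theta$,
\begin{equation}\label{hess}
\nabla^2\Lt=-\nabla^2\cK_n+O(\eta p).
\end{equation}
Part (a) follows from Lemma~\ref{contrast}(b), the bound $\cI(w)=\cI+O(\eta)$, and the arbitrariness of $\eta$. Integrating \eqref{hess} twice and using (d), which is proved below, gives $\Lt(\theta)-\Lt(\theta^0)=-\cK_n(\theta)+O(\eta p)$. Lemma~\ref{contrast}(c) now gives (b).

\emph{Part (c).} Split the integral defining $e^{L(\theta)}$ as $Z_{\rm in}(\theta)+Z_{\rm out}(\theta)$, according to whether $\|x\|_\infty\leq K$. By \eqref{poincare} and Lemma~\ref{posterior}, $Z_{\rm in}=(1-o_P(1))e^{\Lt}$ uniformly.

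Let $\mathcal A$ be the event that the average response in every cell lies in $[A'(1-K),A'(K-1)]$. Each cell contains of order $1/v$ inputs, so Chernoff's bound gives $\mathbb P(\mathcal E_K\setminus\mathcal A)\to0$. Under any $\theta$, latent values within each cell differ by at most $1/2$, except with probability $e^{-n^c}$ for some $c>0$. If one latent value then exceeds $K$ in modulus, all those in its cell have the same sign and exceed $K-1/2$ in modulus. In that case $\mathcal A$ has conditional probability at most $e^{-c/v}$. Therefore
\[
\mathbb E_{\theta^0}\big[1_{\mathcal A}\,Z_{\rm out}(\theta)\,e^{-L(\theta^0)}\big]=\mathbb P_\theta\big(\mathcal A,\ \max_i|b_i|>K\big)
\]
decays faster than any power of $n$.

Take a grid of mesh $1/n$ covering $\overline\Theta$. Each $\theta$ has a nearby grid point $\theta'\leq\theta$, in the coordinatewise order. Then $\Sigma_\theta\preceq\Sigma_{\theta'}\preceq(1+C/n)\Sigma_\theta$, and so $Z_{\rm out}(\theta)\lesssim Z_{\rm out}(\theta')$. Summing over the grid gives, uniformly,
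\[
e^{L(\theta)}=(1-o_P(1))e^{\Lt(\theta)}+o_P(1)\,e^{L(\theta^0)}.
\]
This proves (c). It also shows that the true and modified posteriors at $\theta^0$ have total variation distance $o_P(1)$.

\emph{Part (d).} Take $\theta=\theta^0$. Let $\mathcal B$ be the event, determined by $y$, that this distance is at most $\epsilon$ and $\widetilde{\operatorname{Var}}U_k\leq Cp$. Given $y$, the vector $b$ is a draw from the true posterior. Hence
\[
\mathbb P\big(\mathcal B,\ |U_k(b)-\Et U_k|>M\sqrt p\big)\leq C/M^2+\epsilon .
\]
So $\Et U_k=U_k(b)+O_P(\sqrt p)$. Since $\Tr(QD_k)=\Tr(G_kV_0)$, we have $2U_k(b)-\Tr(QD_k)=X\T G_kX-\Tr(G_kV)$. Lemma~\ref{forms} and \eqref{first} prove (d).
\end{proof}

\section{Gradients of the Laplace and variational approximations}\label{appgrad}

\begin{proof}[Proof of Proposition~\ref{pgrad}]
By passing to subsequences, we may assume that the conclusions of Lemma~\ref{posterior} hold almost surely. We then argue pathwise along an arbitrary sequence $\theta_n$ for which $a_n$ converges, which gives uniformity.

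Write $A_{j,i}=A^{(j)}(\mu_i)$. In this proof, $G$ and $G_k$ are formed with the weights $\overline W=\diag(\Et\At''(x_i))$. These converge to $A''(b(\cdot))$, so Lemma~\ref{green} applies. Put $Y_k=\Sigma^{-1}D_k\Sigma^{-1}$, so that $G_k=GY_kG$, and define
\[
\Psi_k(x,W)=\tfrac12x\T Y_kx+\tfrac12\Tr\big(Y_k(G_W-\Sigma)\big).
\]
We compare all three gradients with $\Psi_k(\mu,\overline W)$.

\emph{Step 1: perturbation of $\Psi_k$.} Let $\dot\mu=GY_k\mu=G_kG^{-1}\mu$. By \eqref{basic} and Lemma~\ref{posterior}, $\|\dot\mu\|\lesssim\sqrt p$. The derivative of $\Psi_k$ with respect to $W_i$ is $-\frac12(\partial_kG_W)_{ii}$. If $\max_i|W_i-\overline W_i|\lesssim v$, Lemma~\ref{green}(b), applied along the segment between the two weights, gives
\begin{equation}\label{perturb}
\Psi_k(\mu+Gq,W)-\Psi_k(\mu,\overline W)=q\T\dot\mu+\tfrac12q\T G_kq-\tfrac12\sum_i(W_i-\overline W_i)(G_k)_{ii}+o(pv).
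\end{equation}
Note that a vector with entries $O(v^2)$ has inner product $O(v^2\sqrt{np})=o(pv)$ with $\dot\mu$.

\emph{Step 2: posterior moments.} Let
\[
\rho=\At'(x)-\Et\At'(x)-\overline W\delta,\qquad\zeta=\delta+G\rho .
\]
By \eqref{mean}, $G^{-1}\zeta$ is the gradient of the negative log-density. Hence $\Et[\zeta f]=G\,\Et\nabla f$. In particular, $\Et[\zeta\delta\T]=G$ and $\Et[\zeta\rho\T]=0$. The posterior covariance is therefore exactly
\begin{equation}\label{postcov}
S=\Et[\delta\delta\T]=G+G\,\Et[\rho\rho\T]\,G .
\end{equation}
By \eqref{poincare}, $\Et(G\rho)_i^2\lesssim\sum_jG_{ij}^2\,\widetilde{\operatorname{Var}}\At''(x_j)\lesssim v^2$. Thus $S_{ij}=G_{ij}+O(v^2)$. Since $\Et[\zeta_i\delta_i^2]=0$, also $\Et\delta_i^3=-\Et[(G\rho)_i\delta_i^2]=O(v^2)$. With $\gamma_i=A_{3,i}G_{ii}$, Taylor's formula gives
\begin{equation}\label{moments}
\bar q_i=\tfrac12\gamma_i+O(v^2),\qquad\overline W_i=A_{2,i}+\tfrac12A_{4,i}G_{ii}+O(v^{3/2}).
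\end{equation}

\emph{Step 3: the exact gradient.} Differentiating the prior density and using \eqref{postcov}, we get
\[
\partial_k\Lt=\Psi_k(\mu,\overline W)+\tfrac12\Et[\rho\T G_k\rho].
\]
Let $\rho_i^\circ=\frac12A_{3,i}(\delta_i^2-S_{ii})$. In every $L^q$, we have $\rho_i=O(v)$ and $\rho_i-\rho_i^\circ=O(v^{3/2})$. Replacing $\rho$ by $\rho^\circ$ thus costs $O(nv^{5/2})=o(pv)$. The vector $f=G_k\rho^\circ$ has mean zero, so
\[
\Et[(\rho^\circ)\T f]=\tfrac12\sum_iA_{3,i}\,\Et\big[(\zeta_i-(G\rho)_i)\,\delta_if_i\big].
\]
The terms with $G\rho$ sum to $O(\Et[\|\delta\|_\infty\|\rho\|\|\rho^\circ\|])=o(pv)$. Integration by parts gives $\Et[\zeta_i\delta_if_i]=\sum_jG_{ij}(G_k)_{ij}A_{3,j}S_{ij}$. Since $\sum_j|G_{ij}(G_k)_{ij}|\lesssim v$, replacing $S$ by $G$ costs $O(nv^3)$ in total. By Lemma~\ref{green}(b),
\begin{equation}\label{exactgrad}
\partial_k\Lt-\Psi_k(\mu,\overline W)=\tfrac14\sum_{i,j}A_{3,i}A_{3,j}(G_k)_{ij}G_{ij}^2+o(pv)=pv\,\beta_k^{\VA}(a)+o(pv).
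\end{equation}

\emph{Step 4: the variational gradient.} The variational objective is strictly concave in the mean and the Cholesky factor of the covariance \citep{challis}. A stationary point is therefore its unique maximizer. The distribution $\mathcal N(\mu+u,G_W)$ is stationary if $W_i=\mathbb EA''(Z_i)$ and $\Sigma^{-1}(\mu+u)=y-\mathbb EA'(Z)$, where $Z_i\sim\mathcal N(\mu_i+u_i,(G_W)_{ii})$ \citep{opper}. By \eqref{mean}, these conditions read
\[
W_i=\mathbb EA''(Z_i),\qquad u=Gq,\qquad q=\bar q-\big[\mathbb EA'(Z)-A'(\mu)-\overline Wu\big].
\]
Consider the set where $\|u\|_\infty\leq Mv^2$ and $\max_i|W_i-\overline W_i|\leq Mv^{3/2}$. On it, $(G_W)_{ii}=G_{ii}+O(Mv^{5/2})$. By \eqref{moments}, $q_i=O(v^2)$ and $\mathbb EA''(Z_i)=\overline W_i+O(v^{3/2})$, with constants independent of $M$ once $n$ is large. For large $M$, Lemma~\ref{green}(a) and Brouwer's theorem give a solution in this set. The envelope theorem and \eqref{perturb} then yield
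\[
\partial_kL^{\VA}=\Psi_k(\mu+u,W)=\Psi_k(\mu,\overline W)+o(pv).
\]
With \eqref{exactgrad}, this proves the claim for $\VA$.

\emph{Step 5: the Laplace gradient.} The mode is $\hat b=\mu+u$, where $u$ is the unique solution of
\[
u=Gq,\qquad q=\bar q-\big[A'(\mu+u)-A'(\mu)-\overline Wu\big].
\]
Lemma~\ref{green}(a) and Brouwer's theorem give $\|u\|_\infty\lesssim v$. Hence $q_i=\frac12\gamma_i+O(v^2)$ and $\widehat W_i-\overline W_i=O(v)$. By Lemma~\ref{green}(b), $q/v$ converges to a continuous function. Lemma~\ref{green}(c) therefore gives
\begin{equation}\label{shift}
\|G_kq\|+\big\|\big(u_i-\gamma_i/(2A_{2,i})\big)_i\big\|=o(v\sqrt n).
\end{equation}
Let $\widehat G=G_{\widehat W}$ and $\hat\gamma_i=A'''(\hat b_i)\widehat G_{ii}$, so that $\hat\gamma_i=\gamma_i+O(v^2)$. Implicit differentiation gives
\[
\partial_kL^{\LA}=\Psi_k(\hat b,\widehat W)-\tfrac12\hat\gamma\T\partial_k\hat b,\qquad\partial_k\hat b=\widehat GY_k\hat b=\big(I+\widehat G(\overline W-\widehat W)\big)(\dot\mu+G_kq).
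\]
It follows that $\hat\gamma\T\partial_k\hat b=\gamma\T\dot\mu+o(pv)$. This term cancels $q\T\dot\mu$ in \eqref{perturb}, up to $o(pv)$. By \eqref{moments}, $\widehat W_i-\overline W_i=A_{3,i}u_i-\frac12A_{4,i}G_{ii}+O(v^{3/2})$. Inserting \eqref{shift} gives
\[
\partial_kL^{\LA}=\Psi_k(\mu,\overline W)-\frac14\sum_i\Big(\frac{A_{3,i}^2}{A_{2,i}}-A_{4,i}\Big)G_{ii}(G_k)_{ii}+o(pv).
\]
Lemma~\ref{green}(b) and \eqref{exactgrad} complete the proof.
\end{proof}

\section{Non-degeneracy of the bias}\label{appnonzero}

\begin{proof}[Proof of Proposition~\ref{pnonzero}]
The integrals \eqref{info} are finite because $2\kappa<d$. The functions $\varphi_0,\dots,\varphi_d$ are linearly independent, so $\cI$ is positive definite.

Write $\beta=\beta^\bullet$ and $a=a^0$. The substitution $\omega_j\mapsto\omega_j/\sqrt{a_j}$ shows that $a_ja_l\cI_{jl}$, $a_j\cI_{0j}$, and $a_j\beta_j$ are invariant under permutations of $\{1,\dots,d\}$. The solution of $\cI x=-\beta$ therefore has $(x_1,\dots,x_d)$ proportional to $a$. Let the index $*$ denote this direction, for which $\varphi_*=\sum_ja_j\varphi_j=r$. Solving the remaining $2\times2$ system gives
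\[
\Delta^\bullet=\frac{\mathcal D(b)}{\cI_{00}\cI_{**}-\cI_{0*}^2},\qquad\mathcal D(b)=\cI_{0*}\beta_*-\cI_{**}\beta_0 .
\]
Write $\cI_{**}=\int f_*(b(s))\,ds$, $\cI_{0*}=\int f_0(b(s))\,ds$, and $\beta_k=-\int\psi_k(b(s))\,ds$ for $k\in\{0,*\}$. Put $\alpha=d/(2r)<1$. Rescaling $\omega$ by $w^{1/(2r)}$ shows that these four functions are real analytic, and that
\[
f_*=c_1(A'')^{\alpha},\qquad\varrho:=f_0/f_*=c_2(A'')^{-\kappa/(2r)},\qquad\psi_*\geq c_3(A''')^2(A'')^{2\alpha-3},
\]
with positive constants. For the inequality we used $\hat g_w>0>\hat g_{w,*}$ away from zero. We also used that $(A''')^2/A''-A''''$ equals $2(A'')^2$ in the Bernoulli case and $0$ in the Poisson case.

Suppose that $\mathcal D$ vanishes on all of $C(\Td)$. By bounded approximation, it then vanishes on functions that take two values $t,t'$ on sets of measure $1/2$. The case $t=t'$ gives $\psi_0=\varrho\psi_*$. The general case then gives
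\[
\big(\varrho(t)-\varrho(t')\big)\big(f_*(t)\psi_*(t')-f_*(t')\psi_*(t)\big)=0 .
\]
Since $\varrho$ is injective on $(-\infty,0)$, the ratio $\psi_*/f_*$ is constant there. But as $t\to-\infty$, we have $A'''\sim A''\to0$, and so $\psi_*/f_*\gtrsim(A'')^{\alpha-1}\to\infty$. This is a contradiction.

By continuity, $\mathcal D\neq0$ on a supremum-norm ball of some radius $\epsilon$ around a trigonometric polynomial. Split the Fourier series of $b$ into independent parts $b_{\leq M}+b_{>M}$, with $M$ larger than the degree of this polynomial. By the It\^o--Nisio theorem, $\mathbb P(\|b_{>M}\|_\infty<\epsilon)\to1$ as $M\to\infty$. Given such a tail, $\mathcal D$ is a real analytic function of the finitely many coefficients of $b_{\leq M}$, and it is not identically zero. Its zero set is Lebesgue-null, and the coefficients have a density. Hence $\mathbb P(\mathcal D(b)=0)=0$.

Finally, take the Bernoulli likelihood and $b\equiv0$, so that $A'''=0$ and $w=1/4$. Then $\beta_k^{\LA}=-c\int\varphi_k|\omega|_a^{2r}\hat g_w^2\,d\omega$ with $c>0$. So $\mathcal D(0)$ is a positive multiple of the covariance of $|\omega|_a^{-\kappa}$ and $|\omega|_a^{2r}$ under the probability density proportional to $\hat g_w^2$. The first function decreases in $|\omega|_a$ and the second increases, so $\mathcal D(0)<0$. Continuity of $\mathcal D$ gives the last claim.
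\end{proof}

\end{document}
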